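# The worst-case convergence rate of the modified augmented Lagrange multiplier algorithm for Toeplitz matrix completion

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorem of Wang, Li and Wang for their modified augmented Lagrange multiplier (MALM) algorithm gives no rate. We show that the best rate valid for all real $n\times n$ problems is $k^{-\Theta(1/n)}$, where the error is the distance to the solution set, the initialization is the standard one, and the penalties are nondecreasing. First, nuclear norm minimization over any affine set of Toeplitz matrices satisfies a Hölder error bound with exponent $1/(8n)$ on bounded sets. Without the Toeplitz structure this exponent can be exponentially small. A prescribed penalty sequence therefore gives the rate $O(k^{-1/(16n-2)})$. Second, for odd $m\ge3$ and $n\ge5m+3$, $n\ne8m+4$, we construct one completion problem, with a unique solution of rank $4m+3$, on which the error is at least $ck^{-1/(2m-2)}$ for every $k$ and every nondecreasing penalty sequence. This rate is attained. The constants depend on the problem.

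**Keywords** Toeplitz matrix · Matrix completion · Augmented Lagrange multiplier · Error bound · Lower bound

**Mathematics Subject Classification (2010)** 15A83 · 15B05 · 90C22 · 90C25

## 1 Introduction

Many low-rank matrices can be recovered from part of their entries by minimizing the nuclear norm, as Candès and Recht [3] showed. Standard solvers include singular value thresholding [2] and the augmented Lagrange multiplier (ALM) method [10]. For a Toeplitz matrix the samples are whole diagonals, and the problem becomes

$$\min\ \|A\|_*\quad\text{s.t.}\quad A\in\mathbb R^{n\times n}\text{ is Toeplitz},\quad P_\Omega(A)=D. \tag{1}$$

Here $\Omega\subset\{-n+1,\dots,n-1\}$ indexes the observed diagonals and $D\neq0$ holds their values.

Wang, Li and Wang [15] solve (1) by averaging the diagonals after each thresholding step of the ALM method. Their MALM algorithm reaches high accuracy within 41 to 73 iterations in their tests. Their Theorem 1 asserts convergence on every problem when the penalties satisfy $\mu_k\to\infty$ and $\sum\mu_k^{-1}=\infty$. We ask what rate can be added to such a theorem if the penalties are chosen as well as possible.

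The closest earlier results concern semidefinite feasibility. Sturm [13] proved an error bound with exponent $2^{-d}$, where $d\le n-1$ is the singularity degree, and showed that $2^{-(n-1)}$ occurs. Tanigawa [14] showed that $d$ can grow linearly with $n$ for unstructured positive semidefinite completion. Sremac, Woerdeman and Wolkowicz [12] studied $d$ for certain Toeplitz data, with no Toeplitz constraint on the unknown entries. Fadili, Nghia and Tran [6] gave a nuclear norm problem whose unique solution lacks quadratic growth.

Error bounds yield rates for alternating projections [5] and subgradient methods [9]. Ochiai, Sekiguchi and Waki [11] showed that the rate of [5] is attained in a $3\times3$ example. These results do not determine the effect of the Toeplitz constraint. They also give no lower bound for a method with a fixed starting point and freely chosen parameters.

We need two definitions.

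**Definition 1** (Thresholding [2]) If $Z=\sum_i\sigma_iu_iv_i^T$ is a singular value decomposition, then $\mathcal D_h(Z)=\sum_i(\sigma_i-h)_+u_iv_i^T$.

**Definition 2** (Growth exponent) Let $\mathcal F$ be a nonempty affine set of matrices. Let $f^*$ be the minimum of the nuclear norm on $\mathcal F$, and $\mathcal S$ the set of minimizers. A number $\gamma\ge1$ is a *growth exponent* if on each bounded subset of $\mathcal F$ there is a constant $C$ with
$$\operatorname{dist}(A,\mathcal S)^\gamma\le C(\|A\|_*-f^*).$$

We prove that $8n$ is a growth exponent for every affine set of real Toeplitz matrices. For $n\ge18$, problem (1) can require an exponent of at least $(n-12)/5$. Thus the Toeplitz structure reduces the worst exponent from exponential to linear in $n$, and no further. We then show that the MALM iterates, started as in [15], are slow on such a problem for all nondecreasing penalties.

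Section 2 recalls and rewrites the algorithm. Section 3 proves the upper bounds, and Section 4 the lower bounds. Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. The relation $X\succeq0$ includes symmetry. The map $P_\Omega$ keeps the diagonals in $\Omega$ and sets the others to zero, and $\bar\Omega$ is the complement of $\Omega$. The map $\mathcal T$ replaces each diagonal by its mean. Then $\mathcal P=P_\Omega\mathcal T$ and $\mathcal Q=P_{\bar\Omega}\mathcal T$ are orthogonal projections with orthogonal ranges. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Algorithm

### 2.1 The MALM algorithm

**Algorithm 1** ([15, Algorithm 4], with general penalties)

Step 0: Set $E_0=Y_0=0$, choose $\mu_0>0$, and write $h_k=\mu_k^{-1}$.

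Step 1: Compute $X_{k+1}=\mathcal D_{h_k}(D-E_k+h_kY_k)$.

Step 2: Set $A_{k+1}=\mathcal TX_{k+1}$ and $E_{k+1}=P_{\bar\Omega}(D-A_{k+1}+h_kY_k)$.

Step 3: Set $Y_{k+1}=Y_k+\mu_k(D-A_{k+1}-E_{k+1})$, choose $\mu_{k+1}\ge\mu_k$, and repeat.

The standard initial penalty is $\mu_0=1/\|D\|_2$, printed as $\tau_0$ in [15, Section 4]. The algorithm of [15] stops when

$$\|D-A_{k+1}-E_{k+1}\|<\epsilon_1\|D\|\quad\text{and}\quad\mu_k\|E_{k+1}-E_k\|<\epsilon_2\|D\|. \tag{2}$$

It multiplies the penalty by a fixed $\rho>1$ when only the second test holds, and otherwise leaves it unchanged. Step 3 allows this rule and any other nondecreasing choice, including one that uses the solution.

### 2.2 A reformulation

Put $F_k=D-E_k$ and $B_k=\mu_k(F_k+h_kY_k-X_{k+1})$.

**Lemma 1** *Each $F_k$ is feasible for* (1). *Moreover, $\|B_k\|_2\le1$, $\langle B_k,X_{k+1}\rangle=\|X_{k+1}\|_*$, and*

$$F_{k+1}=F_k-h_k\mathcal QB_k,\qquad Y_{k+1}=\mathcal PB_k,\qquad A_{k+1}=F_{k+1}+h_k(Y_k-Y_{k+1}). \tag{3}$$

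*In particular, $\|A_k-G\|\ge\|F_k-G\|$ for every feasible $G$ and $k\ge1$.*

*Proof* The claims about $B_k$ follow from Definition 1. Suppose that $F_k$ is feasible and $Y_k=\mathcal PY_k$, as holds for $k=0$. Then $A_{k+1}=F_k+h_kY_k-h_k\mathcal TB_k$. Substitution in Steps 2 and 3 gives (3) and completes the induction. Finally, $A_k-F_k$ is supported on $\Omega$, while $F_k-G$ is supported on $\bar\Omega$. □

For the rest of this section let $D$ be symmetric and $0\in\Omega=-\Omega$. All iterates are then symmetric. Put $V_k=h_k(I-Y_k)$ and $N_k=h_k(I-B_k)$. The matrix $N_k$ is obtained by clipping the eigenvalues of $V_k-F_k$ to $[0,2h_k]$. Equivalently, it is the projection of $V_k-F_k$ onto $\{N:0\preceq N\preceq2h_kI\}$. By (3),

$$F_{k+1}=F_k+\mathcal QN_k,\qquad V_{k+1}=\frac{h_{k+1}}{h_k}\mathcal PN_k,\qquad F_0=D,\quad V_0=h_0I. \tag{4}$$

Define
$$g_k=\langle V_k-F_k-N_k,N_k\rangle,\qquad R_k=2g_k+\|N_k-\mathcal PN_k\|^2+\|V_k-\mathcal PN_k\|^2.$$
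Each eigenvalue contributes a nonnegative term to $g_k$. If the largest eigenvalue $\xi_k$ of $V_k-F_k$ is positive, then

$$\|N_k\|_2=\min(\xi_k,2h_k),\qquad g_k\ge(\xi_k-\|N_k\|_2)\|N_k\|_2. \tag{5}$$

**Lemma 2** *For symmetric feasible $G$, let $\Psi_k(G)=\|F_k-G\|^2+\|V_k\|^2$. Then*

$$\Psi_{k+1}(G)\le\Psi_k(G)-2\langle G,N_k\rangle-R_k. \tag{6}$$

*Let a superscript $0$ denote a second run with symmetric data $D^0$, the same $\Omega$ and the same penalties. Then*

$$\|(F_k-F_k^0)-(D-D^0)\|^2+\|V_k-V^0_k\|^2\le4\sqrt n\,\|D-D^0\|\sum_{j<k}h_j. \tag{7}$$

*Proof* Suppose that $F-G=\mathcal Q(F-G)$ and $V=\mathcal PV$. For any $N$,
$$\begin{aligned}\|F+\mathcal QN-G\|^2+\|\mathcal PN\|^2\le{}&\|F-G\|^2+\|V\|^2-2\langle G,N\rangle-2\langle V-F-N,N\rangle\\&-\|N-\mathcal PN\|^2-\|V-\mathcal PN\|^2,\end{aligned}$$
because the right side minus the left side equals $\|N\|^2-\|\mathcal PN\|^2-\|\mathcal QN\|^2$. Since $h_{k+1}\le h_k$, this gives (6).

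For (7), take $F,V,N$ to be the differences between the two runs at step $j$, and take $G=D-D^0$. Projection onto a convex set is firmly nonexpansive, so $\langle V-F-N,N\rangle\ge0$. Also $\|N\|\le2\sqrt n\,h_j$. Sum over $j<k$. □

## 3 Convergence

We use facial reduction [1] in the quantitative form due to Sturm [13], where each reduction step costs a square root. The new point is that about $\log_2n$ steps suffice for Hankel matrices, even after multiplication by an arbitrary invertible matrix. The description of singular Hankel matrices used in the proof is classical; see [7].

**Lemma 3** *Let $\mathcal L_0$ be a linear space of real $n\times n$ Hankel matrices, $n\ge2$, with a common real null vector $w\ne0$. Let $L$ be real and invertible, with $L^TA$ symmetric for all $A\in\mathcal L_0$. Define*
$$\mathcal I_j=\{f\in\mathbb R^n:f^TL^TAf=0\ \text{for all }A\in\mathcal L_j\},\qquad\mathcal L_{j+1}=\{A\in\mathcal L_j:Af=0\ \text{for all }f\in\mathcal I_j\}.$$
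*If $2^t\ge n-1$, there are finitely many linear functionals $\phi_i$ on $\mathcal L_t$ and a constant $C$ such that, for $A\in\mathcal L_t$ and $\eta\ge0$:*

(a) *$L^TA\succeq0$ if and only if all $\phi_i(A)\ge0$;*

(b) *$L^TA\succeq-\eta I$ implies that all $\phi_i(A)\ge-C\eta$.*

*Proof* Identify vectors with polynomials of degree less than $n$. A Hankel matrix $A$ corresponds to a functional $\Lambda_A$ on polynomials of degree at most $2n-2$, through $f^TAg=\Lambda_A(fg)$. We extend these forms bilinearly to $\mathbb C^n$.

For real $a$, let $(Rf)(z)=(1+az)^{n-1}f(z/(1+az))$. Replacing $A,L,w$ by $R^{-T}AR^{-1},RLR^{-1},Rw$ preserves the hypotheses and the conclusion. We may therefore assume that $\deg w=n-1$.

Let $\zeta_i$ be the distinct complex roots of $w$, with multiplicities $k_i$. Since $\Lambda_A$ vanishes on the multiples of $w$,
$$\Lambda_A(u)=\sum_i\sum_{l<k_i}a_{il}(A)\,u^{(l)}(\zeta_i).$$
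Let $d_i(A)=1+\max\{l:a_{il}(A)\ne0\}$, with $d_i(A)=0$ if there is no such $l$. For an integer vector $0\le\mathbf e\le\mathbf k$, let $\mathcal K(\mathbf e)\subset\mathbb C^n$ consist of the polynomials that vanish to order at least $e_i$ at each $\zeta_i$. Derivatives of order less than $k_i$ at the $\zeta_i$ can be prescribed independently by Hermite interpolation. Hence

$$\{f:\Lambda_A(fg)=0\text{ for all }g\in\mathcal K(\mathbf e)\}=\mathcal K\big((\mathbf d(A)-\mathbf e)_+\big). \tag{8}$$

The symmetry assumption says that $b_A(f,g):=\Lambda_A(Lf\cdot g)=\Lambda_A(f\cdot Lg)$. So if $L$ preserves $\mathcal K(\mathbf e)$, it also preserves the space (8). Applying this twice, starting from $\mathbf e=0$, shows that $L$ preserves $\mathcal K((\mathbf d(A)-\mathbf d(A'))_+)$ for all $A,A'\in\mathcal L_0$.

Let $\mathbf m^j$ be the componentwise maximum of $\mathbf d$ on $\mathcal L_j$. A generic element of $\mathcal L_j$ attains it. We claim that

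$$d_i(A)\in\{0,m_i^t\}\quad\text{for all }i\text{ and all }A\in\mathcal L_t. \tag{9}$$

Suppose instead that $A'\in\mathcal L_t$ has $0<e:=d_i(A')<m^t_i$. For $j<t$, put $\mathbf x=\mathbf m^{j+1}-\mathbf d(A')$, so that $L$ preserves $\mathcal K(\mathbf x)$. If $f\in\mathcal K(\mathbf x)\cap\mathcal K(\mathbf m^j-\mathbf x)$, then $Lf\cdot f$ vanishes to the orders $\mathbf m^j$. Thus $b_A(f,f)=0$ for all $A\in\mathcal L_j$.

This intersection is closed under conjugation, so it is spanned by real vectors in $\mathcal I_j$. It therefore lies in $\mathcal K(\mathbf m^{j+1})$, the common kernel of $\mathcal L_{j+1}$. Consequently $m_i^{j+1}\le\max(x_i,m_i^j-x_i)$. Since $x_i=m_i^{j+1}-e<m_i^{j+1}$, we obtain
$$2(m_i^{j+1}-e)\le m_i^j-e.$$
Iteration gives $2^t\le m_i^0-e\le n-2$, a contradiction. This proves (9).

Now discard the indices with $m_i^t=0$. For $A\in\mathcal L_t$, both $\Lambda_A$ and $b_A$ descend to the algebra
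$$\mathcal E=\mathbb C^n/\mathcal K(\mathbf m^t)=\bigoplus_i\mathcal E_i,\qquad\mathcal E_i=\mathbb C[z]/(z-\zeta_i)^{m_i^t}.$$
Choose $A^\circ\in\mathcal L_t$ with $\mathbf d(A^\circ)=\mathbf m^t$. The forms $\Lambda_{A^\circ}(fg)$ and $b_{A^\circ}$ are nondegenerate on $\mathcal E$. So there is a unique $a_A\in\mathcal E$ with $\Lambda_A(u)=\Lambda_{A^\circ}(a_Au)$, and $b_A(f,g)=b_{A^\circ}(f,a_Ag)$.

Multiplication by $a_A$ is self-adjoint for $b_{A^\circ}$, and its only eigenvalue on $\mathcal E_i$ is $\chi_i(A)=a_A(\zeta_i)$. If $\chi_i(A)=0$, then $d_i(A)<m^t_i$, so $a_A$ vanishes on $\mathcal E_i$ by (9). If $\chi_i\ne\chi_{i'}$ as functionals on $\mathcal L_t$, then $\mathcal E_i$ and $\mathcal E_{i'}$ lie in different generalized eigenspaces of a self-adjoint map. They are then orthogonal for $b_{A^\circ}$, and hence for every $b_A$.

Group the indices whose functionals $\chi_i$ are equal or conjugate. The sum of the $\mathcal E_i$ in a group is closed under conjugation. We obtain a simultaneous real block decomposition of the forms $b_A$, in which each block of each $b_A$ is zero or nondegenerate.

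Fix one block and consider the linear space of forms that occur in it. If this space contains a positive definite form, it is one-dimensional, since any other member becomes degenerate after subtracting a suitable multiple of that form. Take the coefficient of that form as a functional. Otherwise every nonzero member is indefinite. By compactness, its norm is at most a constant times the modulus of its least eigenvalue. In that case take its entries and their negatives as functionals. The functionals from all blocks satisfy (a) and (b). □

**Theorem 1** *For $n\ge2$, the number $8n$ is a growth exponent of every nonempty affine set $\mathcal F$ of real $n\times n$ Toeplitz matrices.*

*Proof* Reverse the columns, so that the matrices are Hankel. By duality there is a $B$ with $\|B\|_2\le1$ and $\langle B,A\rangle=f^*$ on $\mathcal F$. Write $B=L\Sigma$, with $L$ orthogonal and $0\preceq\Sigma\preceq I$.

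Let $A=\sum\sigma_iu_iv_i^T$ range over a bounded subset of $\mathcal F$. Put $\Delta_i=1-u_i^TBv_i$ and $\Delta=\|A\|_*-f^*=\sum\sigma_i\Delta_i$. We have
$$\|u_i-Bv_i\|^2\le2\Delta_i,\qquad\|Lv_i-Bv_i\|^2\le1-\|\Sigma v_i\|^2\le2\Delta_i.$$
Therefore

$$\Big\|L^TA-\sum\sigma_iv_iv_i^T\Big\|^2\le8\|A\|_2\,\Delta. \tag{10}$$

Let $\mathcal F'$ be the affine set of $A\in\mathcal F$ for which $L^TA$ is symmetric with trace $f^*$. By (10), $\mathcal S=\{A\in\mathcal F':L^TA\succeq0\}$.

We use Hoffman's bound [8]: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the largest violation. With (10), it places $A$ within $O(\Delta^{1/2})$ of some $A'\in\mathcal F'$ satisfying $L^TA'\succeq-C\Delta^{1/2}I$. If $L^T\mathcal F'$ contains a positive definite matrix, a convex combination with it gives $\operatorname{dist}(A,\mathcal S)=O(\Delta^{1/2})$.

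Otherwise, separation gives a nonzero $W\succeq0$ orthogonal to $L^T\mathcal F'$. Let $w$ be an eigenvector of $W$ with positive eigenvalue. For bounded $P$ and $\eta$, and a fixed vector $f$,

$$P\succeq-\eta I,\quad f^TPf\le C\eta\quad\Longrightarrow\quad\|Pf\|=O(\eta^{1/2}). \tag{11}$$

This follows from $\|Kf\|^2\le\|K\|_2f^TKf$ with $K=P+\eta I$. If $P\in L^T\mathcal F'$ and $P\succeq-\eta I$, then $\langle W,P+\eta I\rangle=\eta\operatorname{tr}W$, so (11) applies to $f=w$.

Let $\mathcal L_0$ be the span of $\{A\in\mathcal F':Aw=0\}$, and define $\mathcal L_j$ as in Lemma 3. By (11) with $\eta=0$, each $\mathcal F'\cap\mathcal L_j$ contains $\mathcal S$. Apply (11) and Hoffman's bound first to $w$, and then to finite spanning subsets of $\mathcal I_0,\mathcal I_1,\dots$. By induction, $A$ is within $O(\eta_j)$ of some $A''\in\mathcal F'\cap\mathcal L_j$ with
$$L^TA''\succeq-C\eta_jI,\qquad\eta_j=\Delta^{1/2^{j+2}}.$$
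Take the least integer $t\ge0$ with $2^t\ge n-1$. Lemma 3 and Hoffman's bound give $\operatorname{dist}(A,\mathcal S)=O(\eta_t)$. Since $2^{t+2}<8n$, the theorem follows. □

*Remark 1* Without the Toeplitz structure the exponent can be exponential. Add a trace constraint to Sturm's example [13], so that the constraints are $A=A^T$, $\operatorname{tr}A=1$, $A_{nn}=0$ and $A_{1,j+1}=A_{jj}$ for $2\le j<n$. The only minimizer is $e_1e_1^T$. With $v=(1,s,s^2,s^4,\dots,s^{2^{n-2}})^T$, normalize $vv^T-v_n^2e_ne_n^T$ to trace one. This feasible matrix has distance of order $s$ from the minimizer and objective gap $O(s^{2^{n-1}})$.

The next theorem carries the rate of Johnstone and Moulin [9] for subgradient methods over to Algorithm 1.

**Theorem 2** *Suppose that* (1) *has growth exponent $\gamma>2$, and let $\mu_k=\mu_0(k+1)^{\gamma/(2\gamma-2)}$. Then*
$$\operatorname{dist}(A_k,\mathcal S)=O(k^{-1/(2\gamma-2)}).$$

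*Proof* By Lemma 1, $\|Y_k\|,\|B_k\|\le\sqrt n$. Thus $\|X_{k+1}-F_k\|_*=h_k\|Y_k-B_k\|_*\le2nh_k$, and $\langle B_k,F_k\rangle\ge\|F_k\|_*-4nh_k$. For $G\in\mathcal S$, (3) now gives
$$\|F_{k+1}-G\|^2\le\|F_k-G\|^2-2h_k(\|F_k\|_*-f^*)+9nh_k^2.$$
Since $\sum h_k^2<\infty$, the sequence $F_k$ is bounded. So $r_k=\operatorname{dist}(F_k,\mathcal S)^2$ satisfies
$$r_{k+1}\le r_k-ch_kr_k^{\gamma/2}+9nh_k^2.$$

We show by induction that $r_k\le z_k:=K(k+1)^{-1/(\gamma-1)}$ if $K$ is large. If $r_k\le z_k/2$, then
$$r_{k+1}\le z_k/2+9nh_k^2\le2^{-1/(\gamma-1)}z_k\le z_{k+1}.$$
If $z_k/2<r_k\le z_k$, then
$$r_{k+1}\le z_k-(cK^{\gamma/2}-C)(k+1)^{-\gamma/(\gamma-1)}\le z_{k+1},$$
because $z_k-z_{k+1}\le K(k+1)^{-\gamma/(\gamma-1)}$ and $\gamma>2$. Finally, $\|A_k-F_k\|\le2\sqrt n\,h_{k-1}$. □

## 4 A slowly convergent example

Fix an odd $m\ge3$, put $q=4m+2$, and let $n\ge5m+3$. We observe three bands of diagonals:

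$$\Omega=\{l:|l|\le m+1\}\cup\{l:q-m\le|l|\le q+m\}. \tag{12}$$

The data will depend on two small positive parameters $s_*$ and $\lambda$. Unless stated otherwise, constants in this section, including those in $O(\cdot)$, depend only on $m$ and $n$.

### 4.1 The construction

For a real measure $\nu$ on $\mathbb R/2\pi\mathbb Z$, let $T(\nu)$ be the symmetric Toeplitz matrix with $l$-th diagonal $\int\cos l\theta\,d\nu$. By the Carathéodory–Toeplitz theorem (see [4]), a real symmetric Toeplitz matrix is positive semidefinite exactly when it equals $T(\nu)$ for some $\nu\ge0$.

A symmetric Toeplitz matrix $A$ acts linearly on even trigonometric polynomials of degree less than $n$: we let $A[\cos l\theta]$ be the entry on its $l$-th diagonal. Thus $T(\nu)[\psi]=\int\psi\,d\nu$. We write $\delta_\theta$ for the unit mass at $\theta$.

Put
$$x=\tan\frac\theta2,\qquad y=\tan\frac{q\theta}2,\qquad\omega(\theta)=(1+x^2)^{-m}(1+y^2)^{-1}.$$
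Let $\mathcal V$ be the space of real trigonometric polynomials with frequencies in $\Omega\setminus\{\pm(m+1)\}$. It is spanned by the products of $1,\cos q\theta,\sin q\theta$ with trigonometric polynomials of degree at most $m$. Hence
$$\mathcal V=\{\omega P(x,y):\deg_xP\le2m,\ \deg_yP\le2\}.$$

Near $0$, $y$ is an odd analytic function of $x$. Let $\tau(x)$ be its Taylor polynomial through degree $m-1$, and define
$$U(x)=x^m+\lambda\tau(x),\qquad e(\theta)=U(x)-\lambda y,\qquad p=\omega e^2\in\mathcal V.$$
The functions $U$ and $e$ are odd, and $p$ is even and nonnegative. Fix a sufficiently small symmetric interval $J$ about $0$, independent of $\lambda$. For small $\lambda$ we have $c|\theta|^m\le|e(\theta)|\le C|\theta|^m$ on $J$.

Let $\theta_j^0=(2j-1)\pi/q$ for $1\le j\le q$. None of these points is $0$ or $\pi$. By the implicit function theorem, the equation

$$\Big(U\big(\tan\tfrac\varphi2\big)-e\Big)\cos\tfrac{q\varphi}2=\lambda\sin\tfrac{q\varphi}2 \tag{13}$$

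has a unique root near $\theta_j^0$ for small $(e,\lambda)$. This root is analytic in $(e,\lambda)$ and equals $\theta_j^0$ when $\lambda=0$. For $e=e(\theta)$ call it $\varphi_j(\theta)$, and put $\theta_j=\varphi_j(0)$. Then

$$\theta_j-\theta_j^0=O(\lambda),\qquad\varphi_j(\theta)-\theta_j=O(\lambda|\theta|^m)\quad(\theta\in J). \tag{14}$$

The set $\{\theta_j\}$ is symmetric about $0$.

The polynomial $p$ is the square of $\cos^m\frac\theta2\,\big(U(x)\cos\frac{q\theta}2-\lambda\sin\frac{q\theta}2\big)$. As $\lambda\to0$, this function tends in $C^1$ to $\sin^m\frac\theta2\cos\frac{q\theta}2$, whose zeros outside $J$ are the simple zeros $\theta_j^0$. Hence

$$p(\theta)\ge c\,\theta^{2m}\ \text{ on }J,\qquad p(\theta)\ge c\operatorname{dist}(\theta,\{\theta_j\})^2\ \text{ outside }J. \tag{15}$$

For $\theta\in J$, let $x_j=\tan(\varphi_j(\theta)/2)$, and let $\ell_j$ be the Lagrange basis for these $q$ nodes. Define
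$$a_j(\theta)=\omega(\theta)\,\ell_j(x)\,(1+x_j^2)^m\big(\lambda^2+(U(x_j)-e(\theta))^2\big),\qquad\sigma_\theta=\lambda^2\delta_\theta-\sum_ja_j(\theta)\delta_{\varphi_j(\theta)}.$$
The coefficients $a_j$ are analytic in $(\theta,\lambda)$, including at $\lambda=0$.

**Lemma 4** *The measure $\sigma_\theta$ annihilates $\mathcal V$. There is a positive function $\alpha$, analytic in $(\theta,\lambda)$ and equal to $1$ at $\theta=0$, such that $S_\theta=\alpha(\theta)T(\sigma_\theta)$ satisfies*

$$P_\Omega S_\theta=P_\Omega S_0,\qquad S_\theta=S_0+\theta^2H+O(\theta^4). \tag{16}$$

*For small $\lambda\ge0$, both $|S_0[\cos(m+1)\theta]|$ and $\|H\|$ lie between positive constants.*

*Proof* Let $\lambda>0$ and $f=\omega P\in\mathcal V$. By (13), the points $(x,y)$ that belong to $\theta$ and to all the $\varphi_j(\theta)$ lie on the curve $\lambda Y=U(X)-e(\theta)$. On this curve $P$ is a polynomial in $X$ of degree at most $4m<q$. Lagrange interpolation gives
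$$\frac{f(\theta)}{\omega(\theta)}=\sum_j\ell_j(x)\frac{f(\varphi_j)}{\omega(\varphi_j)}.$$
Multiplication by $\lambda^2\omega(\theta)$ yields $\int f\,d\sigma_\theta=0$. The case $\lambda=0$ follows by continuity. Also $\sigma_{-\theta}$ is the reflection of $\sigma_\theta$, so $T(\sigma_\theta)$ is even in $\theta$.

Let $v(\theta)$ be the entry on diagonal $m+1$ of $T(\sigma_\theta)$. At $\theta=\lambda=0$, the number $-v(0)$ is the value at $X=0$ of the Lagrange interpolant of
$$\frac{X^{2m}\big((1+\mathrm iX)^{2m+2}+(1-\mathrm iX)^{2m+2}\big)}{2(1+X^2)}=g(X)+\frac b{1+X^2}.$$
Here $\deg g\le4m$, $b\ne0$ and $g(0)+b=0$. The node polynomial $\Pi(X)=\prod_j(X-x_j)$ is even, so the interpolant of $1/(1+X^2)$ is $(1-\Pi(X)/\Pi(\mathrm i))/(1+X^2)$. Thus $v(0)=b\,\Pi(0)/\Pi(\mathrm i)\ne0$. For small $\theta$ and $\lambda$ we may set $\alpha(\theta)=v(0)/v(\theta)$, and (16) follows.

It remains to show that $H\ne0$ at $\lambda=0$. Choose an even trigonometric polynomial $\psi$ of degree less than $q/2$ with $\psi(\theta_j^0)=x_j^{2-2m}(1+x_j^2)^{-m}$. Then
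$$S_\theta[\psi]=-\alpha\omega\sum_j\ell_j(x)x_j^2\big(1-x^m/x_j^m\big)^2=-\theta^2/4+O(|\theta|^3),$$
so $H[\psi]=-1/4$. □

Put $b_j=\alpha a_j$. We take $J$ small enough that each $b_j$ varies by at most $1/(2q)$ on it. For $s_*>0$ with $2\sqrt{s_*}\in J$, define

$$M=T\Big(\lambda^2\delta_0+\sum_jw_j\delta_{\theta_j}\Big),\qquad w_j=\frac1q+b_j(\sqrt{s_*})-b_j(0),\qquad D=P_\Omega M. \tag{17}$$

The symmetrized measure in (17) has $q+1\le n$ atoms of positive mass. So $M\succeq0$ and $\operatorname{rank}M=4m+3$. We also put
$$G(s)=M+S_{\sqrt s}-S_0\quad(0\le s\le4s_*),\qquad M^0=T\Big(\frac1q\sum_j\delta_{\theta^0_j}\Big).$$
The matrix $M^0$ has the entry $(-1)^i$ on diagonal $iq$ and zeros on all other diagonals.

The next two lemmas say that $G(s)$ is a nearly optimal curve from $M$ to a point near $M^0$, and that all nearly optimal symmetric matrices lie close to this curve.

**Lemma 5** *The matrix $G(s)$ is feasible, and*
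$$G(s)=M+sH+O(s^2),\qquad G(s)\succeq-C\lambda^2s^mI,\qquad G(s_*)=M^0+O(\lambda).$$

*Proof* Feasibility and the expansion follow from (16). With $\theta=\sqrt s$,
$$G(s)=T\Big(\alpha(\theta)\lambda^2\delta_\theta+\sum_j\big[(q^{-1}+b_j(\sqrt{s_*}))\delta_{\theta_j}-b_j(\theta)\delta_{\varphi_j(\theta)}\big]\Big).$$
Each bracket has total mass at least $1/(2q)$. Replace it by one atom with the same mass and first moment. By Taylor's formula and (14), this changes the matrix by $O(\lambda^2s^m)$, and the resulting measure is nonnegative. The last claim follows from the same display and (14). □

**Lemma 6** *Let $A$ be symmetric and feasible, with $A\succeq-\lambda^2\varepsilon^{2m}I$ and $0\le\varepsilon\le1$. Then $A=M+sH+O(\varepsilon^3)$ for some $0\le s\le C\varepsilon^2$.*

*Proof* Put $\eta=\lambda^2\varepsilon^{2m}$ and write $A+\eta I=T(\nu)$ with $\nu\ge0$. The mass of $\nu$ is bounded, because the main diagonal is observed. Since $A[p]=M[p]=0$, we have $\int p\,d\nu=O(\eta)$. Define a measure on $J$ by $d\tilde\nu=\lambda^{-2}\alpha^{-1}d\nu$, and let $t(\theta)=\lambda^{-1}\operatorname{dist}(\theta,\{\theta_j\})$. By (15),

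$$\int\theta^{2m}d\tilde\nu=O(\varepsilon^{2m}),\qquad\int_{J^c}t^2\,d\nu=O(\varepsilon^{2m}). \tag{18}$$

Fix $\psi(\theta)=\cos l\theta$ with $0\le l<n$. We interpolate $\psi$ at the $\theta_j$ by an element of $\mathcal V$. The $\theta_j$ form $2m+1$ symmetric pairs, and $\lambda^2/\omega(\theta_j)$ is bounded. So there is an even polynomial $g$ of degree at most $4m$, with bounded coefficients, such that
$$g\big(\tan\tfrac{\theta_j}2\big)=\lambda^2\psi(\theta_j)/\omega(\theta_j).$$
Division by the monic even polynomial $U^2$ gives $g=g_1U^2+g_0$. Here $g_0$ and $g_1$ are even, have degree at most $2m$, and have bounded coefficients. Set
$$f=\omega\,(g_1y^2+\lambda^{-2}g_0)=\frac{g_1(x)}{(1+x^2)^m}\sin^2\frac{q\theta}2+\lambda^{-2}\frac{g_0(x)}{(1+x^2)^m}\cos^2\frac{q\theta}2.$$
Then $f\in\mathcal V$ is even, and $u=\psi-f$ vanishes at every $\theta_j$. The functions $u$ and $u''$ are $O(\lambda^{-2})$. Since $\cos(q\theta_j/2)=O(\lambda)$, we also have $u'(\theta_j)=O(\lambda^{-1})$. Hence $|u|\le C(t+t^2)$.

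By (18), $\int_{J^c}|u|\,d\nu=O(\varepsilon^m)$. For $\theta\in J$, Lemma 4 and (14) give
$$S_\theta[\psi]=S_\theta[u]=\alpha(\theta)\lambda^2u(\theta)+O(|\theta|^m).$$
Moreover, $M[u]=\lambda^2u(0)=S_0[\psi]$ and $\eta I[u]=O(\varepsilon^{2m})$. Since $(A-M)[\psi]=(A-M)[u]$ and $l$ was arbitrary,

$$A-M=\int S_\theta\,d\tilde\nu-S_0+O\Big(\varepsilon^m+\int|\theta|^md\tilde\nu\Big). \tag{19}$$

Let $z$ be the mass of $\tilde\nu$. By (18), the error term is $O(\varepsilon^m(1+\sqrt z))$. Reading (19) on diagonal $m+1$ gives $|z-1|\le C\varepsilon^m(1+\sqrt z)$. Thus $z$ is bounded, and $z=1+O(\varepsilon^m)$.

Hölder's inequality and (18) give $s:=\int\theta^2d\tilde\nu=O(\varepsilon^2)$ and $\int\theta^4d\tilde\nu=O(\varepsilon^4)$. Insert (16) in (19) and use $m\ge3$. □

**Theorem 3** *For odd $m\ge3$, $n\ge5m+3$ and small $\lambda>0$, the matrix $M$ is the unique solution of* (1) *with the data* (12), (17). *The least growth exponent of this problem is $m$.*

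*Proof* A feasible $A$ satisfies $\|A\|_*\ge\operatorname{tr}A=\operatorname{tr}M=\|M\|_*$, so $M$ is a solution. Let $\Delta=\|A\|_*-\operatorname{tr}A$. On a bounded set, (10) with $B=L=I$ shows that $A$ is within $O(\Delta^{1/2})$ of its symmetric part $A'$. The matrix $A'$ is feasible and $\|A'\|_*-\operatorname{tr}A'\le\Delta$, so $A'\succeq-\Delta I$.

For $\Delta\le\lambda^2$, Lemma 6 gives $\|A'-M\|\le C(\Delta/\lambda^2)^{1/m}$. This proves uniqueness and shows that $m$ is a growth exponent. No smaller number is one, because $G(s)$ has distance of order $s$ from $M$ and objective gap $O(s^m)$. □

### 4.2 The iterates

Theorem 3 alone does not make the algorithm slow, since the iterates might approach $M$ from another direction. We show that, while they remain far from $M$, they follow the run for $M^0$. Once that run brings them near the curve $G$, they cannot leave it. From now on assume also that $n\ne2q$.

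**Lemma 7** *There is a $\kappa>0$ such that $\langle M^0,N\rangle+\|N-\mathcal PN\|\ge2\kappa\|N\|$ for all $N\succeq0$.*

*Proof* By compactness it suffices to show that $N=0$ when both terms vanish. In that case $N=(t_{i-j})$ is Toeplitz and supported on $\Omega$, and it annihilates $(1,z,\dots,z^{n-1})^T$ whenever $z^q=-1$. Thus $\sum_{l=i-n+1}^it_lz^{-l}=0$ for $0\le i<n$. Subtracting consecutive equations gives
$$t_i=t_{i-n}z^n\qquad(1\le i<n).$$
If $q\nmid n$, then $z^n$ takes more than one value, so $t_i=0$. If $q\mid n$, then $n\ge3q>2(q+m)$. Hence $i$ and $i-n$ do not both lie in $\Omega$, and again $t_i=0$. So $N$ is a singular multiple of $I$, and $N=0$. □

**Lemma 8** *Suppose that $\|V_k-F_k+M^0\|\le\kappa$, and let $G\succeq-\eta I$ be feasible, with $\eta\ge0$. Then $\Psi_{k+1}(G)\le\Psi_k(G)+C\eta^2$. If $\Psi_{k+1}(G)>\Psi_k(G)$, then*
$$\|V_{k+1}\|\le C\eta,\qquad F_{k+1}\succeq-C\eta I.$$

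*Proof* Since $\langle V_k-F_k,N_k\rangle\ge0$, we have $\langle M^0,N_k\rangle\le\kappa\|N_k\|$. Lemma 7 gives $R_k\ge\kappa^2\|N_k\|^2$. By (6),
$$\Psi_{k+1}(G)-\Psi_k(G)\le2\sqrt n\,\eta\|N_k\|-R_k\le n\eta^2/\kappa^2.$$
If the left side is positive, then $N_k\ne0$ and $R_k<2\sqrt n\,\eta\|N_k\|$. It follows in turn that $\|N_k\|$, $\|V_k-\mathcal PN_k\|$ and $\|V_k\|$ are $O(\eta)$. Also $g_k\le n\eta\|N_k\|_2$, so (5) gives $\xi_k=O(\eta)$. Therefore $F_k\succeq V_k-\xi_kI\succeq-C\eta I$. Now apply (4). □

Let $\mathcal Z$ be the algebra of matrices whose $(i,j)$ entry vanishes unless $q\mid i-j$. Given the penalties of a run with data $D$, let $(F^0_k,V^0_k)$ be the run with the same penalties and data $D^0=P_\Omega M^0$. This run stays in $\mathcal Z$, because $\mathcal Z$ is preserved by $\mathcal P$, by $\mathcal Q$, and by functions of symmetric matrices.

**Lemma 9** *Let $r,\bar h>0$ and $h_0\le\bar h$. Let $k_0\le\infty$ be the first index with $\|F_k^0-M^0\|^2+\|V_k^0\|^2\le r^2$. There is a $K$, depending only on $m,n,r,\bar h$, such that*
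$$\|F_k-F_k^0\|^2+\|V_k-V^0_k\|^2\le K\lambda\quad\text{for all finite }k\le k_0.$$

*Proof* By (6) with $G=M^0$, the states $(F_k^0,V_k^0)$ lie in a bounded set that depends only on $m,n,\bar h$. We claim that some $c'>0$, independent of the penalties, satisfies

$$2\langle M^0,N_k^0\rangle+R_k^0\ge c'h_k\qquad(k<k_0). \tag{20}$$

Otherwise there is a sequence of such states $(F,V)$ and steps $h\le\bar h$ along which the left side divided by $h$ tends to zero. Lemma 7 gives $N\to0$, and then $V\to0$. Along a subsequence, $F$ tends to a symmetric Toeplitz matrix $\bar F\in\mathcal Z$ with $P_\Omega\bar F=D^0$ and $\bar F\ne M^0$.

The matrix $\bar F$ is not positive semidefinite. Indeed, a nonnegative representing measure would have mass $1$ and $\int\cos q\theta\,d\nu=-1$. This forces the entry $(-1)^i$ on each diagonal $iq$, so that $\bar F=M^0$.

Hence the largest eigenvalue $\xi$ of $V-F$ has a positive limit. By (5), eventually $\|N\|_2=2h$, so $h\to0$ and $R/h\ge4(\xi-2h)$. This contradiction proves (20).

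Summing (6) and (20) bounds $\sum_{j<k_0}h_j$ in terms of $m,n,r,\bar h$. By Lemma 5, $D-D^0=P_\Omega(G(s_*)-M^0)=O(\lambda)$. The conclusion follows from (7). □

**Theorem 4** *Let $m\ge3$ be odd, $n\ge5m+3$, $n\ne8m+4$, and $a>0$. There is a positive semidefinite Toeplitz matrix $M$ of rank $4m+3$ that is the unique solution of* (1) *for the pattern* (12) *and $D=P_\Omega M$, and there is a $c_0>0$, with the following property. For every nondecreasing penalty sequence with $\mu_0\ge a/\|D\|_2$, Algorithm 1 satisfies*

$$\|A_k-M\|\ge c_0\,k^{-1/(2m-2)}\qquad\text{for all }k\ge1. \tag{21}$$

*The sequence $\mu_k=\mu_0(k+1)^{m/(2m-2)}$ attains this order.*

*Proof* The last assertion follows from Theorems 2 and 3. By Lemma 1, it suffices to prove (21) for $F_k$.

*Choice of parameters.* Let $\beta=\|H\|$, and let $\beta_0>0$ be a lower bound for $\beta$ over all small $\lambda\ge0$. First fix $s_*$ small enough, in terms of $m$ and $n$, for the estimates below. Put $r=\beta_0s_*/48$ and $\bar h=4/a$. Then choose $\lambda\le s_*^2$ so small that
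$$K\lambda\le r^2,\qquad\|G(s_*)-M^0\|\le r,\qquad\|D\|_2\le4.$$
The last condition can be met because $\|D^0\|_2\le3$, and it ensures that $h_0\le\bar h$. None of these choices depends on the penalties.

*The iterations before $k_0$.* Let $H^0$ be the value of $H$ at $\lambda=0$. It is represented by a signed measure on the $\theta_j^0$, and its main diagonal is zero. So all its diagonals $iq$ vanish, that is, $H^0\perp\mathcal Z$. By Lemma 5,
$$M=M^0-s_*H^0+O(s_*^2),$$
and hence $\operatorname{dist}(M,\mathcal Z)\ge\beta_0s_*/2$. Lemma 9 gives $\|F_k-M\|\ge\beta_0s_*/4$ for $k<k_0$. If $k_0=\infty$, the proof is complete.

*The iterations from $k_0$ on.* Put $\Phi_k(s)=\Psi_k(G(s))^{1/2}$. Call a pair $(k,s)$ *centered* if
$$k\ge k_0,\qquad0<s\le2s_*,\qquad\Phi_k(s)\le\beta s/16.$$
The pair $(k_0,s_*)$ is centered, since $\Phi_{k_0}(s_*)\le3r$. By (6), $\Phi_k(0)$ is nonincreasing, so

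$$\Phi_k(0)\le\tfrac98\beta s_*\qquad(k\ge k_0). \tag{22}$$

In particular $\|V_k-F_k+M^0\|=O(s_*)$, and Lemma 8 applies at every $k\ge k_0$.

Let $(k,s)$ be centered, and let $k'>k$ be the first index with $\Phi_{k'}(s)>\beta s/8$, possibly $k'=\infty$. Since $\|G(s)-M\|=\beta s+O(s^2)$,

$$\|F_j-M\|\ge\beta s/2\qquad(k\le j<k'). \tag{23}$$

Suppose that $k'$ is finite. By Lemmas 5 and 8, $\Phi_j(s)^2$ increases by at most $Cs^{2m}$ in one step. Therefore

$$k'-k\ge c\,s^{2-2m},\qquad\Phi_{k'}(s)\le\beta s/8+Cs^m. \tag{24}$$

The last step increased $\Phi_j(s)$. So Lemma 8 also gives $\|V_{k'}\|=O(s^m)$ and $F_{k'}\succeq-C\lambda^2s^mI$. Lemma 6, with $\varepsilon$ a constant multiple of $\sqrt s$, yields
$$F_{k'}=M+s'H+O(s^{3/2})\quad\text{for some }s'\ge0.$$
By (24), $|s'-s|\le s/8+O(s^{3/2})\le s/2$. By (22), $s'\le2s_*$. Finally,
$$\Phi_{k'}(s')=O(s^{3/2})\le\beta s'/16.$$
Thus $(k',s')$ is centered, and the argument can be repeated.

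This divides the indices $j\ge k_0$ into consecutive intervals. On the first, (23) gives $\|F_j-M\|\ge\beta s_*/2$. Now let $j$ lie in a later interval, which starts at $(k',s')$, and let $s$ be the parameter of the preceding interval. By (24), $j\ge k'\ge cs^{2-2m}$. By (23),
$$\|F_j-M\|\ge\beta s'/2\ge\beta s/4\ge c\,j^{-1/(2m-2)}.$$
This proves (21). □

The same example limits what the stopping rule of [15] can guarantee.

**Corollary 1** *Take the problem of Theorem 4 with $a=1$. Use $\mu_0=1/\|D\|_2$, the penalty rule of* [15] *with a fixed $\rho>1$, and tolerances $\epsilon_1,\epsilon_2\in(0,1)$. Then the algorithm stops, and its output $A$ satisfies*
$$\|A-M\|\ge c_1(\epsilon_1\epsilon_2)^{1/(m-1)},$$
*where $c_1>0$ does not depend on the tolerances.*

*Proof* Constants here may depend on the problem and on $\rho$. The first residual in (2) is
$$h_k\|Y_{k+1}-Y_k\|=\|V_k-\mathcal PN_k\|\le2\sqrt n\,h_k.$$
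The penalty increases only when the first test fails, so $h_k\ge c\epsilon_1$ throughout. Also $\|E_{k+1}-E_k\|=\|\mathcal QN_k\|\le\|N_k-\mathcal PN_k\|$. Hence $R_k\ge c(\epsilon_1\epsilon_2)^2$ at every step that does not stop.

By (6), $\sum R_k\le\Psi_0(M)$. So the algorithm stops within $C(\epsilon_1\epsilon_2)^{-2}$ steps, and (21) gives the claim. □

**Corollary 2** *Let $n\ge18$. Let $\gamma_n$ be the infimum of the numbers that are growth exponents of all problems* (1) *of order $n$. Let $r_n$ be the supremum of the numbers $r$ such that every such problem admits a nondecreasing penalty sequence with $\mu_0=1/\|D\|_2$ and $\operatorname{dist}(A_k,\mathcal S)=O(k^{-r})$. Then*
$$\frac{n-12}5\le\gamma_n\le8n,\qquad\frac1{16n-2}\le r_n\le\frac5{2n-34}.$$

*Proof* Let $m$ be the largest odd integer with $5m+3\le n$. Then $m\ge3$ and $n\le5m+12<8m+4$. Apply Theorems 1 to 4. □

## 5 Conclusion

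The convergence theorem for the MALM algorithm can be supplemented by a rate $k^{-c/n}$ for the distance to the solution set, using prescribed penalties. From the standard initialization, no nondecreasing choice of penalties improves the order $1/n$ of this exponent on all problems. The cause lies in model (1), whose worst growth exponent is linear in $n$.

The lower bound uses a designed sampling pattern, rank at least $15$, and a solution with one small nonzero eigenvalue. Its constant depends on the problem. It therefore does not conflict with the fast convergence reported in [15] at rank $10$. We have not determined the exact values of $\gamma_n$ and $r_n$, or whether the growth exponent of (1) can be bounded in terms of the rank of the solution alone.
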